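\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\tg}{\tilde\gamma}
\DeclareMathOperator{\dist}{dist}

\title{Perimeter-defense Game on Nonconvex Shapes with Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper solves the one vs.\ one perimeter-defense game, in which a defender confined to a closed curve tries to meet an intruder at the point where it reaches that curve. Shishika and Kumar found the barrier for convex targets in an obstacle-free plane. We obtain the barrier, the value of the safe-distance payoff, and strategies for both players in every planar environment bounded by finitely many Lipschitz curves, at every speed ratio. The intruder-winning region is a union of explicit sets, each determined by two breaching points, and one recursive merging rule selects the pairs that occur. We then study the critical intruder speed, above which no defender position is safe. It is at least $1/(2+\sqrt5)$ times the upper bound given by a race between two perimeter points, and this constant is optimal when obstacles are allowed. Finally, for point capture on a polygonal target without obstacles, we compute the whole barrier in polynomial time on a real RAM.
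\end{abstract}

\section{Introduction}

A ground vehicle that guards a building has to follow its walls, while an intruder may cut across the open space around it. The perimeter-defense game models this asymmetry. It is a reach-avoid game, in the tradition of Isaacs \cite{Isaacs}, in which the defender moves only along the boundary of the target.

The game was first studied for a circular target \cite{SK18}. Shishika and Kumar \cite{SK19} then solved it for every convex target, against an intruder no faster than the defender. Their barrier is built from one left and one right breaching point. Further work treats teams \cite{SPK20}, a defender on a hemisphere \cite{LSK20}, and several defenders on a cylinder \cite{OG26}.

Real sites have recesses and obstacles. The remedy proposed in \cite{SK19} for a concave target is to patrol its convex hull, which is a different game if the defender must stay on the actual perimeter. Reach-avoid games with obstacles can be solved numerically on a grid \cite{CZT17}. For pursuers that move freely in the plane, there are sufficient winning conditions among polygonal obstacles \cite{Yan24} and results for nonconvex targets \cite{Huang25}.

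The closest work on a general boundary concerns an evader that starts \emph{inside} the curve, as in the Lady in the Lake problem \cite{VMP24}. Abel et al.\ \cite{Abel} determine the critical speed ratio for several shapes, including the equilateral triangle and the square. For simple polygons they give a pseudopolynomial approximation scheme and a formula that is accurate to a factor of $10.89898$. We know of no published description of the barrier for a general nonconvex perimeter, with or without obstacles.

Two difficulties appear once convexity is dropped. The intruder may have many locally optimal breaching points, reached by different routes, and may threaten them in turn. The defender may answer a shortcut by going around the perimeter the other way. As a result, the safe positions of the defender need not form a single arc, even for a circular target (Section~\ref{sec:examples}).

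For one defender and one intruder in a planar environment with Lipschitz boundary, the contributions of this paper are:
\begin{itemize}
\item[(i)] the barrier and winning strategies, for every speed ratio and every capture distance measured along the perimeter (Theorem~\ref{thm:barrier});
\item[(ii)] the value of the safe-distance game (Theorem~\ref{thm:value});
\item[(iii)] an estimate of the critical speed to within the factor $2+\sqrt5\approx4.236$, which is optimal over these environments (Theorem~\ref{thm:speed}); and
\item[(iv)] a polynomial-time real-RAM algorithm for the barrier of a polygonal target, with point capture and no obstacles (Theorem~\ref{thm:polygon}).
\end{itemize}
Results (i) and (ii) contain the barrier and the safe-distance value of the one vs.\ one game in \cite{SK19}. In general they are given by a recursion rather than a closed formula.

Several ideas are borrowed. The functions $J_L$ and $J_R$ come from \cite{SK19}, and the use of stable sets with sampled feedback follows Krasovskii and Subbotin \cite{KS88}. The key step, Lemma~\ref{lem:least}, is modeled on the timelike tube theorem of Borchers and Araki (see \cite{SW23}), with the defender's coordinate playing the role of time. Its proof uses Nadler's iteration for set-valued contractions \cite{Nadler}.

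Section~\ref{sec:problem} defines the game and Section~\ref{sec:game} solves it. Sections~\ref{sec:speed} and~\ref{sec:polygon} treat the critical speed and polygonal targets. Section~\ref{sec:examples} gives examples.

\section{Problem formulation}\label{sec:problem}

The \emph{environment} is a closed connected set $X\subset\R^2$ whose boundary consists of finitely many disjoint Jordan curves. Near each boundary point, $X$ is the region above the graph of a Lipschitz function in suitable orthogonal coordinates. One boundary curve, $\Gamma$, is the \emph{perimeter}. The others bound obstacles, which the intruder may touch. Usually $\Gamma$ encloses a bounded target, but we also allow $\Gamma$ to surround $X$.

Let $L$ be the length of $\Gamma$, and let $\gamma:\R\to\Gamma$ be its $L$-periodic arc-length parameterization. Distance along the perimeter is
\[
\rho(s,s')=\dist(s-s',L\Z).
\]
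The defender is at $\gamma(p(t))$, where $p$ is $1$-Lipschitz. The intruder starts in $X\setminus\Gamma$ and moves in $X$ with speed at most $\nu$, where $\nu>0$ is arbitrary.

The game ends at the first time $t_F$ at which the intruder is on $\Gamma$, say at $\gamma(s_B)$. The payoff is the \emph{safe distance}
\[
P=\rho(p(t_F),s_B),
\]
with $P=0$ if the game never ends. Given a capture distance $r\in[0,L/2)$, the intruder wins if $P>r$, and the defender wins otherwise. The game of \cite{SK19} has $r=0$.

The intruder will use \emph{finite-leg} strategies. It observes the state, commits to a path of finite duration, observes again, and so on, a bounded number of times. The defender will use \emph{nonanticipative} strategies, in which $p(t)$ depends only on the intruder's positions up to time $t$. A strategy is winning if it wins against every path of the opponent. Two such strategies determine a unique play, leg by leg, so they cannot both be winning.

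\paragraph{Problem 1:} Determine the winner from each state, the strategies that secure the win, and the value of $P$.

\paragraph{Problem 2:} Determine for which speeds $\nu$ the defender has any winning position when $r=0$.

\section{One vs.\ One Game}\label{sec:game}

We first construct a set of states from the geometry alone. We then show that it is the intruder-winning region and derive the value from it.

\subsection{Geometries}

Let $d$ be the shortest-path distance in $X$. A closed Jordan domain with Lipschitz boundary is a CAT(0) space in its shortest-path metric \cite[Theorem~2.1]{Bishop}, so $X$ is locally CAT(0). By the Cartan--Hadamard theorem \cite[II.4.1]{BH}, its universal cover $\pi:Y\to X$ is CAT(0). We use the following standard consequences \cite[II.1--II.2]{BH}. Geodesics in $Y$ are unique, local geodesics are geodesics, and the distance between two points moving along geodesics at constant speeds is a convex function of time.

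A point of $Y$ records the intruder's position together with its route around the target and the obstacles. Let $\tau(y,y')=d_Y(y,y')/\nu$ be the travel time in $Y$. A \emph{state} is a pair $z=(y,p)\in Y\times\R$. For a set $S$ of states, its \emph{fiber} over $y$ is $S(y)=\{p:(y,p)\in S\}$.

\begin{definition}
A \emph{mark} is a state $a=(y_a,s_a)$ with $\pi(y_a)=\gamma(s_a)$. We write $a^\pm=(y_a,s_a\pm L)$. For marks $a,b$ and a state $z=(y,p)$, let
\[
J_R(a;z)=p-s_a-\tau(y,y_a),\qquad J_L(b;z)=s_b-p-\tau(y,y_b).
\]
The \emph{window} of the ordered pair $(a,b)$ is
\[
D_r(a,b)=\{z: J_R(a;z)>r,\ J_L(b;z)>r\}.
\]
\end{definition}

In $D_r(a,b)$ the intruder wins both the race to $a$ and the race to $b$ by more than $r$. The fiber over $y$ is the open interval $(\alpha_a(y)+r,\ \beta_b(y)-r)$, where
\[
\alpha_a(y)=s_a+\tau(y,y_a),\qquad \beta_b(y)=s_b-\tau(y,y_b).
\]
By the triangle inequality, the window is nonempty if and only if
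\[
\ell(a,b):=s_b-s_a-\tau(y_a,y_b)>2r.
\]
Winning these two races need not win the game, because the defender may reach either breaching point from the other side. The next definition selects the windows that matter.

\begin{definition}\label{def:merge}
Let $\cF_r$ be the smallest set of ordered pairs of marks such that
\begin{itemize}
\item[(a)] $(a,a^+)\in\cF_r$ for every mark $a$;
\item[(b)] (\emph{merging}) if $(a,b),(a',b')\in\cF_r$ and $D_r(a,b)\cap D_r(a',b')\ne\emptyset$, then $(a,b')\in\cF_r$.
\end{itemize}
Set
\[
\cR_r=\bigcup_{(a,b)\in\cF_r}D_r(a,b).
\]
States outside $\cR_r$ are called \emph{safe}.
\end{definition}

The construction is invariant under deck transformations of $Y$ and under $p\mapsto p+L$. We call these maps the \emph{symmetries}. In particular, membership in $\cR_r$ depends only on the physical positions of the players. The set $\cR_r$ contains the intruder's terminal set
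\[
W_0=\{(y,p):\ \pi(y)=\gamma(s)\text{ and }\rho(p,s)>r\text{ for some }s\},
\]
because the fiber of $D_r(a,a^+)$ over $y_a$ is $(s_a+r,s_a+L-r)$.

\begin{definition}
A set $S$ of states is \emph{stable} if its fibers are open and, for all $y,y',p$,
\begin{equation}\label{eq:stable}
[\,p-\tau(y,y'),\ p+\tau(y,y')\,]\subset S(y')\quad\Longrightarrow\quad p\in S(y).
\end{equation}
\end{definition}

Equivalently, whenever $p\notin S(y)$, there is $p'\notin S(y')$ with $|p-p'|\le\tau(y,y')$. A stable set is open in $Y\times\R$, and if one of its fibers is $\R$ then all of them are.

\begin{lemma}\label{lem:least}
The set $\cR_r$ is the smallest stable set containing $W_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\cR_r$ is stable.}
Suppose the compact interval in \eqref{eq:stable} lies in $\cR_r(y')$. Take a minimal finite cover of it by fibers of windows $D_r(a_i,b_i)$, with $(a_i,b_i)\in\cF_r$, ordered from left to right as $i=1,\dots,k$. Consecutive fibers overlap. Merging repeatedly gives $(a_1,b_k)\in\cF_r$, and the fiber of its window over $y'$ contains the interval. The triangle inequality then gives $(y,p)\in D_r(a_1,b_k)$.

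Now let $S$ be any stable set containing $W_0$. Taking $y'=y_a$ in \eqref{eq:stable} gives $D_r(a,a^+)\subset S$. It remains to show that merging two windows contained in $S$ produces a window contained in $S$.

\emph{Step 2: a curve in $S$ has a margin.}
Let $0<\lambda<1$, and let $\xi:[t_0,t_1]\to Y$ satisfy $\tau(\xi(t),\xi(t'))\le\lambda|t-t'|$. Call $\xi$ \emph{good} if $t\in S(\xi(t))$ for all $t\in(t_0,t_1)$. Put $m(t)=\min\{t-t_0,t_1-t\}$. We claim that for a good curve
\begin{equation}\label{eq:margin}
|q-t|<(1-\lambda)m(t)\quad\Longrightarrow\quad q\in S(\xi(t)).
\end{equation}
Suppose not, and set $q_0=t$ and $q_1=q$. Given $q_k\notin S(\xi(q_{k-1}))$, stability provides $q_{k+1}\notin S(\xi(q_k))$ with
\[
|q_{k+1}-q_k|\le\tau(\xi(q_k),\xi(q_{k-1}))\le\lambda|q_k-q_{k-1}|.
\]
Every $q_k$ is within $|q-t|/(1-\lambda)<m(t)$ of $t$. The iteration is therefore well defined, and it converges to some $q_\infty\in(t_0,t_1)$. Since $S$ is open, $q_\infty\notin S(\xi(q_\infty))$, a contradiction.

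\emph{Step 3: deforming a good curve.}
Let $D_r(a,b)$ and $D_r(a',b')$ lie in $S$ and share a state $z_0=(y_0,p_0)$. Let $z_1=(y_1,p_1)$ be any state of $D_r(a,b')$. Put $t_0=s_a+r$ and $t_1=s_{b'}-r$.

For $i=0,1$, let $\xi_i$ run from $y_a$ to $y_i$ during $[t_0,p_i]$, and from $y_i$ to $y_{b'}$ during $[p_i,t_1]$, along geodesics at constant speeds. Both $z_0$ and $z_1$ lie in $D_r(a,b')$, so both curves satisfy the Lipschitz bound of Step~2 with a common $\lambda<1$.

The curve $\xi_0$ is good. Indeed, for $t\in(t_0,p_0]$ and $z=(\xi_0(t),t)$,
\[
J_R(a;z)\ge r+(1-\lambda)(t-t_0)>r,\qquad J_L(b;z)\ge J_L(b;z_0)>r,
\]
so $z\in D_r(a,b)$. In the same way $z\in D_r(a',b')$ for $t\in[p_0,t_1)$.

For $u\in[0,1]$, let $\xi_u(t)$ be the point at fraction $u$ of the geodesic from $\xi_0(t)$ to $\xi_1(t)$. By convexity of the distance, $\xi_u$ satisfies the same Lipschitz bound. Since $\xi_0$ and $\xi_1$ have the same endpoints,
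\[
\tau(\xi_u(t),\xi_v(t))=|u-v|\,\tau(\xi_0(t),\xi_1(t))\le2\lambda|u-v|\,m(t).
\]
If $\xi_u$ is good and $|u-v|\le(1-\lambda)/2$, then \eqref{eq:margin} and \eqref{eq:stable} show that $\xi_v$ is good. After finitely many such steps $\xi_1$ is good. Taking $t=p_1$ gives $z_1\in S$.
\end{proof}

Many members of $\cF_r$ can be found by continuity alone.

\begin{lemma}[Sliding]\label{lem:slide}
If a connected set of pairs with nonempty windows meets $\cF_r$, then it is contained in $\cF_r$.
\end{lemma}

\begin{proof}
Let $\ell(a,b)>2r$. For small $\varepsilon>0$,
\[
(y_a,s_a+r+\varepsilon)\in D_r(a,a^+)\cap D_r(a,b),\qquad
(y_b,s_b-r-\varepsilon)\in D_r(a,b)\cap D_r(b^-,b).
\]
These memberships persist when the marks are perturbed. Let $(a_1,b_1)$ and $(a_2,b_2)$ be close to $(a,b)$, with $(a_1,b_1)\in\cF_r$. Merging $(a_2,a_2^+)$ with $(a_1,b_1)$ gives $(a_2,b_1)\in\cF_r$. Merging this pair with $(b_2^-,b_2)$ gives $(a_2,b_2)\in\cF_r$. Thus membership in $\cF_r$ is locally constant among pairs with nonempty windows.
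\end{proof}

\subsection{Winning Regions}

We begin with the intruder. Touching $\Gamma$ ends the game, so it has to stay off the perimeter until its last leg.

\begin{lemma}\label{lem:intruder}
If the initial state is in $\cR_r$, the intruder has a winning finite-leg strategy.
\end{lemma}

\begin{proof}
Any two points of $Y$ are joined by an almost shortest path that avoids $\pi^{-1}(\Gamma)$, except possibly at its ends. To see this, cut the geodesic into finitely many pieces, each of which either avoids the perimeter or lies in a chart where $X$ is above a Lipschitz graph. Translate the latter pieces upward by a small $\delta$, and reconnect the pieces within the charts. This adds length $O(\delta)$ and preserves the homotopy class.

Let $W_{n+1}$ consist of the states $(y,p)$ for which
\[
[\,p-\tau(y,y'),\ p+\tau(y,y')\,]\subset W_n(y')\quad\text{for some }y'.
\]
The sets $W_n$ increase with $n$ and have open fibers, and they are open for $n\ge1$. By compactness of the interval, their union is stable. Lemma~\ref{lem:least} gives $\cR_r\subset\bigcup_nW_n$.

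We show by induction that $n$ legs suffice from a state of $W_n$ with $\pi(y)\notin\Gamma$. If $n=1$, then $y'$ lies over $\Gamma$, and a slightly larger interval is still contained in $W_0(y')$. The intruder takes an almost shortest path that first meets the perimeter at $y'$. The defender cannot leave the larger interval in that time, so $P>r$.

If $n\ge2$, then $W_{n-1}$ is open. We may therefore move $y'$ off the perimeter and enlarge the interval slightly. An almost shortest path to $y'$ that avoids the perimeter leads to a state of $W_{n-1}$, whatever the defender does.
\end{proof}

The defender's rule is to head for the nearest safe position. Write $K(y)=\R\setminus\cR_r(y)$.

\begin{lemma}\label{lem:defender}
From a safe state, the defender has a nonanticipative strategy that keeps the state safe along every path in $Y$ of speed at most $\nu$. This strategy guarantees $P\le r$. A state feedback sampled with period $\delta$ guarantees $P\le r+\delta$.
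\end{lemma}

\begin{proof}
By stability, every $K(y)$ is nonempty, and $K$ is $1$-Lipschitz for $\tau$ and the Hausdorff distance. At time $k\delta$, let the defender move at full speed toward a nearest point of $K(y(k\delta))$, stopping if it arrives. The error $e(t)=\dist(p(t),K(y(t)))$ satisfies
\[
e(k\delta+h)\le\max\{e(k\delta)-h,0\}+h\le\max\{e(k\delta),\delta\},\qquad 0\le h\le\delta.
\]
Hence $e\le\delta$ at all times. Since $W_0\subset\cR_r$, this gives $P\le r+\delta$.

Now fix the intruder's path and let $\delta\to0$. By the Arzel\`a--Ascoli theorem, there is a $1$-Lipschitz path $p$ from the given initial position with $p(t)\in K(y(t))$ for all $t$. Let $p^*$ be the pointwise supremum of all such paths. It is again such a path, because each $K(y)$ is closed. Any safe path on $[0,t]$ can be continued safely by the same argument. Thus $p^*(t)$ depends only on the intruder's path on $[0,t]$, and $p^*$ is the required strategy.
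\end{proof}

Lemmas~\ref{lem:intruder} and~\ref{lem:defender} together solve the game of kind.

\begin{theorem}\label{thm:barrier}
Consider any environment of Section~\ref{sec:problem}, any $\nu>0$ and any $r\in[0,L/2)$. The intruder wins from every initial state in $\cR_r$, and the defender wins from every other initial state. The barrier is the boundary of $\cR_r$, and it belongs to the defender.
\end{theorem}

\subsection{Optimality of the Strategies}

All capture distances can be handled at once. Give the merge of $(a,b)$ with $(a',b')$ the weight
\[
\sup_z\ \min\{J_R(a;z),\,J_L(b;z),\,J_R(a';z),\,J_L(b';z)\}.
\]
Definition~\ref{def:merge} permits this merge exactly when its weight exceeds $r$.

A \emph{derivation} of a pair is a finite binary tree of formal merges that produces it from pairs of the form $(a,a^+)$. The weight of a derivation is the minimum of $L/2$ and the weights of its merges. Let $w(a,b)$ be the supremum of the weights of all derivations of $(a,b)$, and define
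\begin{equation}\label{eq:value}
V(z)=\max\Big\{0,\ \sup_{a,b}\ \min\{w(a,b),\,J_R(a;z),\,J_L(b;z)\}\Big\}.
\end{equation}

\begin{theorem}\label{thm:value}
In any environment of Section~\ref{sec:problem} and for any $\nu>0$, the game with payoff $P$ has value $V(z)$. The defender can guarantee $P\le V(z)$, and the intruder can guarantee $P\ge V(z)-\varepsilon$ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
For $r\in[0,L/2)$, we have $(a,b)\in\cF_r$ if and only if $w(a,b)>r$. Hence $\cR_r=\{V>r\}$. Lemma~\ref{lem:intruder} applies to every $r\in[0,V(z))$, and $P\ge0$ always holds. If $V(z)<L/2$, Lemma~\ref{lem:defender} applies with $r=V(z)$. If $V(z)=L/2$, the upper bound is automatic.
\end{proof}

\subsection{Special Cases}\label{sec:convex}

We now recover the solution of \cite{SK19}. Let $X$ be the exterior of a convex target, let $\nu\le1$, and let $\tg:\R\to Y$ be a lift of $\gamma$. Projection onto the target does not lengthen paths, so $\tau(\tg(s),\tg(s'))=|s-s'|/\nu$. Put
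\[
A(y)=\sup_s\{s-\tau(y,\tg(s))\},\qquad B(y)=\inf_s\{s+\tau(y,\tg(s))\}.
\]
These are the extremal Lipschitz extensions of $\tg(s)\mapsto s$ \cite{McShane}. They are $1$-Lipschitz for $\tau$, satisfy $A\le B$, and equal $s$ at $\tg(s)$. The complement of $[A-r,B+r]+L\Z$ is therefore stable and contains $W_0$. By Lemma~\ref{lem:least} it contains $\cR_r$.

Conversely, if $B(y)+r<p<A(y)+L-r$, then $(y,p)\in D_r(a,b)$ for some $a=(\tg(s),s)$ and $b=(\tg(s'),s'+L)$. For such pairs,
\[
\ell(a,b)=L+(s'-s)-|s'-s|/\nu
\]
is concave in $s'-s$. We can slide $s'$ to $s$ through nonempty windows, so $(a,b)\in\cF_r$ by Lemma~\ref{lem:slide}. Consequently,
\[
V(y,p)=\dist\big(p,\,[A(y),B(y)]+L\Z\big).
\]
The extrema defining $A$ and $B$ are attained at the left and right breaching points of \cite{SK19}. This gives their barrier, and their value in the intruder-winning region.

\section{Critical Speed}\label{sec:speed}

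This section addresses Problem~2, so $r=0$. Windows grow with $\nu$, and hence so does $\cR_0$. Define
\[
\nu^*=\sup\{\nu:\cR_0\ne Y\times\R\},\qquad
\nu_1=\inf_{\rho(s,s')>0}\frac{d(\gamma(s),\gamma(s'))}{\rho(s,s')}.
\]
For $\nu>\nu^*$ the intruder wins from every state. For $\nu<\nu^*$, stability shows that the defender has a safe position against every intruder position. The number $\nu_1\in(0,1]$ is the speed above which the intruder wins a race between some two perimeter points.

Throughout this section we scale lengths so that $L=1$, and we write
\[
C=2+\sqrt5,\qquad u=\frac1{C-1},\qquad v=\frac1{C+1}.
\]
These constants satisfy
\begin{equation}\label{eq:constants}
u+v=\tfrac12,\qquad Cu=1+u,\qquad Cv=1-v=\tfrac12+u,\qquad C(u-v)=\tfrac12.
\end{equation}

\begin{lemma}\label{lem:lower}
If $\nu\le\nu_1/C$, then every mark is safe.
\end{lemma}

\begin{proof}
The hypothesis gives $\tau(y_a,y_b)\ge C\rho(s_a,s_b)$ for all marks. Put $\theta(a,b)=s_b-s_a-1$. A nonempty window requires $1+\theta>C\dist(\theta,\Z)$, which forces
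\begin{equation}\label{eq:theta}
\theta\in(-v,u)\cup(2u,\infty).
\end{equation}
We claim that $\theta<u$ on $\cF_0$. This holds for the pairs $(a,a^+)$. Suppose it holds for $(a,b)$ and $(a',b')$, whose windows share a state $(y,p)$, but fails for $(a,b')$. The windows of $(a,b')$ and $(a',b)$ also contain $(y,p)$. By \eqref{eq:theta}, $\theta(a,b')>2u$ and $\theta(a',b)>-v$. Now
\begin{align*}
s_{a'}-s_a&=\theta(a,b')-\theta(a',b')=\theta(a,b)-\theta(a',b),\\
s_{b'}-s_b&=\theta(a,b')-\theta(a,b)=\theta(a',b')-\theta(a',b).
\end{align*}
Both differences thus lie in $(u,\frac12)$, so they equal the corresponding perimeter distances. It follows that
\begin{align*}
2Cu&<\tau(y_a,y_{a'})+\tau(y_b,y_{b'})\\
&\le[\tau(y,y_a)+\tau(y,y_b)]+[\tau(y,y_{a'})+\tau(y,y_{b'})]\\
&<2+\theta(a,b)+\theta(a',b')<2+2u.
\end{align*}
This contradicts \eqref{eq:constants} and proves the claim.

Suppose finally that a mark $(y,s)$ lies in $D_0(a,b)$. Each of $x=s-s_a$ and $x=s_b-s$ satisfies $x>C\dist(x,\Z)$, and hence $x>1-v$. Then $\theta(a,b)>1-2v=2u$, so $(a,b)\notin\cF_0$.
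\end{proof}

\begin{lemma}\label{lem:sharp}
For every $C'\in(1,C)$ there are environments, with a bounded target and with $\nu_1$ arbitrarily close to $1$, in which the intruder wins from every state at speed $\nu=1/C'$.
\end{lemma}

\begin{proof}
\emph{Step 1: a planar graph.}
Start with a cycle $\Gamma$ of length $1$. Join a new vertex $h$ to $\gamma(-u)$, $\gamma(0)$ and $\gamma(u)$ by spokes of lengths $v$, $u-v$ and $v$. This creates three faces. Each is bounded by an arc of $\Gamma$ and a path through $h$ of the same length, namely $u$, $u$ or $2v$.

Fill each face with a mesh of paths $\Pi_0,\dots,\Pi_M$ of that length, disjoint except for their common ends. Here $\Pi_0$ is the arc and $\Pi_M$ is the path through $h$. The \emph{level} of a point is its distance from the start of its path. At a set of interior levels spaced at most $\delta$ apart and from the ends, join consecutive paths by rungs of length $\delta$. We fix $\delta$ in Step~3 and take $M\ge1/\delta$. Call the resulting planar graph $G$.

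The graph offers no shortcut between points of $\Gamma$. An excursion into a mesh that returns to the same side of the face is at least as long as the difference of levels. An excursion that reaches the other side without meeting an end uses at least $M$ rungs, so it has length at least $1$. Either excursion can be replaced by a path along the boundary of the face that is no longer. A passage along two spokes can then be replaced by an arc of the same length.

\emph{Step 2: the environment.}
Draw $G$ in the plane so that $\Gamma$ is a smooth curve bounding a bounded face, which is the target. Draw the edges smoothly, meeting at nonzero angles. The prescribed lengths are obtained by shrinking the drawing and then adding wiggles to each edge.

Let $X_\eta$ consist of the points outside the open target that lie within distance $\eta$ of $G$. For small $\eta$ this is an environment containing $G$. As $\eta\to0$, its shortest-path distance on $G$ converges uniformly to that of the graph. For nearby points of $\Gamma$, the ratio of chord to arc is close to $1$ by smoothness. Hence $\nu_1\to1$.

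\emph{Step 3: the intruder wins.}
Parameterize paths of $G$ by the intruder's travel time. Say that a path $\Pi$ \emph{carries} $c$ with width $\sigma$ if every state with intruder position $\Pi(t)$ and $|p-c-t|<\sigma$ belongs to $\cR_0$.

Suppose $2C'\delta<\sigma$. We claim that if one of two consecutive mesh paths carries $c$ with width $\sigma$, so does the other. Corresponding points of the two paths are within travel time $2C'\delta$. By stability, every safe state on the second path has $|g|\ge\sigma-2C'\delta>0$, where $g=p-c-t$.

Suppose such a state had $-\sigma<g<0$. Let the intruder run backward along the second path, and let the defender respond safely as in Lemma~\ref{lem:defender}. Then $g$ cannot decrease, and by continuity it remains negative. At the common start of the two paths we obtain a safe state with $|g|<\sigma$, a contradiction. If $0<g<\sigma$, let the intruder run forward instead. This proves the claim.

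Consider the arc from $\gamma(-u)$ to $\gamma(0)$, and put $c_1=\frac12-C'v$. If $s(t)$ is the perimeter coordinate along this arc, then $c_1+t-s(t)$ runs affinely from $\frac12-C'v+u$ to $\frac12+C'(u-v)$. By \eqref{eq:constants}, both values are in $(0,1)$. Since $W_0\subset\cR_0$, the arc carries $c_1$ with a width $\sigma>0$ that depends only on $C'$.

Similarly, the arc from $\gamma(0)$ to $\gamma(u)$ carries $c_2=\frac12-C'(u-v)$. Here the end values are $\frac12-C'(u-v)$ and $\frac12+C'v-u$, and we may use the same $\sigma$. Choose $\delta<\sigma/(2C')$.

By the claim, the two corresponding paths through $h$ carry $c_1$ and $c_2$. On both of them, $c_i+t=\frac12$ at $h$. Joining the first spoke of one to the last spoke of the other, we find that the path $\gamma(-u)\to h\to\gamma(u)$ carries $c_1$. By the claim again, so does the third arc.

Along the third arc, $s(t)$ decreases from $-u$ to $u-1$. Thus $c_1+t-s(t)$ runs from $\frac12-C'v+u<1$ to $\frac32+C'v-u>1$. At some point it equals $1$, so $\cR_0$ contains a mark. By periodicity and $W_0\subset\cR_0$, the fiber through this mark is all of $\R$. Stability gives $\cR_0=Y\times\R$.
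\end{proof}

\begin{theorem}\label{thm:speed}
Every environment of Section~\ref{sec:problem} satisfies
\[
\frac{\nu_1}{2+\sqrt5}\le\nu^*\le\nu_1 .
\]
Over this class, which allows obstacles, neither constant can be improved.
\end{theorem}

\begin{proof}
The lower bound and its sharpness are Lemmas~\ref{lem:lower} and~\ref{lem:sharp}. If $\nu>\nu_1$, there are points $y,y'$ over some $\gamma(s),\gamma(s')$ with $\tau(y,y')<\rho(s,s')$. Since $K(y)\subset s+L\Z$ and $K(y')\subset s'+L\Z$, stability forces $K(y)=\emptyset$. This proves the upper bound. A convex target without obstacles has $\nu^*=\nu_1=1$ by Section~\ref{sec:convex}.
\end{proof}

\begin{remark}
When $X$ is the interior of a simple polygon, this lowers the factor $10.89898$ of \cite[Theorem~3.2]{Abel} to $2+\sqrt5$ for a pursuer confined to the boundary. Their theorem also covers polyhedra and pursuers that may leave the boundary, which we do not treat. We do not know the optimal constant for environments without obstacles.
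\end{remark}

\section{Polygonal Targets}\label{sec:polygon}

Let $X$ be the exterior of a simple polygon with $n$ vertices, and let $r=0$. We reduce Definition~\ref{def:merge} to a finite computation. The model is a real RAM, in which arithmetic, square roots and comparisons have unit cost.

Choose $\gamma(0)$ to be a vertex of the convex hull, and cut $X$ along a ray that meets the hull only at that vertex. Then $Y$ is a chain of copies of the cut region, which we call \emph{sheets}. Sheet $k\in\Z$ contains $\tg([kL,(k+1)L])$. The lifted rays are geodesics, so any union of consecutive sheets is convex.

Geodesics of $Y$ are polygonal and bend only at vertices of the target. We say that $y$ \emph{sees} $y'$ if their geodesic projects to a straight segment. A segment meets at most one lifted ray, so the sheet indices of $y$ and $y'$ then differ by at most one.

A \emph{side} is a set of marks $E=\{(\tg(s),s+mL):s\in I\}$, where $m\in\Z$ and $I$ is the closed parameter interval of one lifted edge. A pair of sides is \emph{near} if their sheet indices differ by at most three. Let $D(E,F)$ be the union of the windows $D_0(a,b)$ over $a\in E$ and $b\in F$. By convexity of the distance, $D(E,F)$ is convex in $Y\times\R$, and $\{(a,b)\in E\times F:\ell(a,b)>0\}$ is convex as well.

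The algorithm keeps a list of near pairs, closed under the symmetries and stored by representatives. It starts with the pairs $(E,E^+)$ and applies the following rules for as long as possible, giving priority to the first.
\begin{itemize}
\item[1)] If $(E,F)$ is listed and $D(E,F)$ contains a mark within three sheets of $E$, stop and report that the intruder wins from every state.
\item[2)] If $(E,F)$ and $(E',F')$ are listed, $(E,F')$ is near and unlisted, and $D(E,F)\cap D(E',F')$ contains a state within three sheets of $E$, list $(E,F')$.
\end{itemize}

\begin{lemma}\label{lem:correct}
A report made by rule 1 is correct. If neither rule applies, then $\cR_0$ is the union of the sets $D(E,F)$ over the listed pairs.
\end{lemma}

\begin{proof}
By induction, each listed $E\times F$ contains a member of $\cF_0$. Lemma~\ref{lem:slide} then puts all its pairs with nonempty windows in $\cF_0$, so $D(E,F)\subset\cR_0$. If $\cR_0$ contains a mark, it contains a whole fiber and hence every state. This justifies rule~1.

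Suppose neither rule applies. Call $(a,b)$ listed if it belongs to a listed $E\times F$. Let $S$ consist of the states $(y,p)$ that lie in $D_0(a,b)$ for a listed pair such that $y$ sees both $y_a$ and $y_b$. This set has open fibers and contains $W_0$. By Lemma~\ref{lem:least}, it suffices to prove \eqref{eq:stable} for $S$. We may assume that $y$ sees $y'$, since the general case follows by iterating along a polygonal geodesic.

Suppose the interval in \eqref{eq:stable} lies in $S(y')$. Repeat Step~1 of the proof of Lemma~\ref{lem:least}. All the marks involved are seen from $y'$, so rule~2 covers each merge. We obtain a listed pair $(a,b)$, with both marks seen from $y'$, such that $(y,p)\in D_0(a,b)$.

If $y$ does not see $y_a$, let $x$ be the last bend of the geodesic from $y_a$ to $y$. Then
\[
\alpha_a(x)=\alpha_a(y)-\tau(x,y),\qquad\beta_b(x)\ge\beta_b(y)-\tau(x,y),
\]
so the fiber of $D_0(a,b)$ over $x$ is nonempty. The point $x$ is joined to each of $y_a$ and $y_b$ by three segments, through $y$ and $y'$. As rule~1 does not apply, this fiber contains no mark. It therefore lies in $(s_{a'},s_{a'}+L)$ for some mark $a'$ over $x$. By rule~2, the merge of $(a',a'^+)$ with $(a,b)$, namely $(a',b)$, is listed. Moreover,
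\[
\alpha_{a'}(y)=s_{a'}+\tau(x,y)\le\alpha_a(x)+\tau(x,y)=\alpha_a(y).
\]
We can thus replace $a$ by a mark seen from $y$, keeping $(y,p)$ in the window. The symmetric argument replaces $b$ by a mark seen from $y$. Hence $(y,p)\in S$.
\end{proof}

\begin{theorem}\label{thm:polygon}
Let the target be a simple polygon with $n$ vertices, with no obstacles and $r=0$. For any $\nu>0$, a real RAM can do the following in time polynomial in $n$. It either certifies that the intruder wins from every state, or lists $O(n^2)$ pairs of sides whose sets $D(E,F)$, with their images under the symmetries, have union $\cR_0$. The winner from a given state can also be found in polynomial time.
\end{theorem}

\begin{proof}
In view of Lemma~\ref{lem:correct}, only the size of the list and the running time remain.

\emph{Number of steps.}
Every listed pair has $\max_{E\times F}\ell>0$. If this maximum exceeds $L$ at $(a,b)$, then $a^+\in D_0(a,b)$ and rule~1 applies. Before that happens, each near pair of lifted edges is listed with at most one relative shift in $L\Z$. Up to symmetry there are $O(n^2)$ such pairs, so rule~2 is applied $N=O(n^2)$ times.

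\emph{Size of the shifts.}
Let $H(E,F)=\max_{E\times F}(s_b-s_a)$. For the marks witnessing a merge, $s_{b'}-s_a<(s_b-s_a)+(s_{b'}-s_{a'})$. An edge has length at most $L/2$, so
\[
H(E,F')\le H(E,F)+H(E',F')+L.
\]
Thus $H\le3\cdot2^NL$ throughout.

\emph{Testing the rules.}
Normalize $E$ to lie in sheet $0$. Only sheets $-6,\dots,6$ are involved, and a second listed pair has $O(1)$ relevant deck translates. Compute the distances between the $O(n)$ vertices of these sheets from their visibility graph. A geodesic is either one segment, or a segment followed by a shortest path between vertices and another segment. Visibility is a Boolean combination of $O(n)$ polynomial conditions of bounded degree.

It follows that the condition
\[
\text{$D(E,F)$ meets $D(E',F')+(0,t)$ within three sheets of $E$}
\]
is an existential formula in a bounded number of variables, with polynomially many polynomials of bounded degree. Sentences of this kind can be decided with polynomially many arithmetic operations and comparisons \cite[Chapter~13]{BPR}.

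By convexity, the real shifts $t$ satisfying the condition form an interval. With representatives normalized near $p=0$, they satisfy $|t|\le2^{O(N)}L$. Bisection finds the first two multiples of $L$ in this interval, if they exist, with $O(N)$ tests. Two are enough, since at most one of the resulting pairs is already listed.

Rule~1 is tested in the same way, by shifting each side within three sheets of $E$. To test a given state with $p\in[0,L)$, apply the same bisection to each listed pair with $E$ within one sheet of the intruder. These pairs suffice because $\cR_0$ equals the set $S$ in the proof of Lemma~\ref{lem:correct}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A Circular Target with Two Doors}

Let the target be the unit disk, let $\nu=0.9$ and $r=0$, and use polar coordinates $(R,\phi)$. Place a wall in the annulus $1+\eta<R<1+2\eta$, leaving two doors of angular half-width $\eta^2$ centered at $\phi=0$ and $\phi=\pi$.

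The defender can win by following $f_1=\phi$. It can also win by following $f_2$, which equals $\phi$ inside the wall and $-\phi$ outside. Across each door, $f_2$ interpolates linearly in $R$, with angles measured from the axis of that door. Both maps have gradient at most $\sqrt{1+4\eta^2}$, which is less than $1/\nu$ for small $\eta$.

Put the intruder at $(R,\phi)=(1+2\eta,\pi/2)$. Then $p=\pi/2$ and $p=-\pi/2$ are both safe. However, the intruder can reach the perimeter behind either door in time $\pi/1.8+O(\eta)<\pi$, so $p=0$ and $p=\pi$ both lose. The safe positions have at least two components. No formula of the kind in Section~\ref{sec:convex} can describe them.

\subsection{Comparison with Known Thresholds}

Two cases in which $\Gamma$ surrounds the intruder provide checks on the merging rule.

Inside the unit disk, the pair $a=(\gamma(0),0)$, $b=(\gamma(\theta),\theta+2\pi)$ has a nonempty window when $2\pi+\theta>(2/\nu)\sin(\theta/2)$. If this holds for all $\theta\in[0,2\pi]$, Lemma~\ref{lem:slide} carries $(a,a^+)$ to a pair whose window contains a mark. The condition is
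\[
1/\nu<\min_{0<\varphi<\pi}\frac{\pi+\varphi}{\sin\varphi}\approx4.603,
\]
which is the classical Lady in the Lake threshold.

Inside the unit square, put $k=\sqrt{\nu^{-2}-1}$ and measure $p$ from the middle of the bottom edge. Take the intruder at $(\frac12,h)$, and optimize the breaching points along the edges. The windows for the edge pairs (left, bottom) and (bottom, right) then have fibers
\[
\big(\tfrac{k-1}2-h,\ 4-kh\big)\qquad\text{and}\qquad\big(kh,\ 4+h-\tfrac{k-1}2\big).
\]
They overlap for some $h$ exactly when $k^2-5k-4<0$. This merge becomes possible at $1/\nu=\sqrt{\frac52(7+\sqrt{41})}$, which is the critical ratio proved for the square in \cite{Abel}.

\section{Conclusion}

We have determined the barrier and the safe-distance value of the one vs.\ one perimeter-defense game in planar Lipschitz environments, with no assumption of convexity and with obstacles allowed. The left and right breaching points of the convex theory are replaced by a family of pairs that is closed under one merging rule. This description yields the sharp factor $2+\sqrt5$ for the critical speed. For point capture on a polygonal target without obstacles, it also yields a polynomial-time real-RAM algorithm.

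The pairwise outcomes are the input needed by the maximum-matching defense of \cite{CZT17}, so that policy can now be used in these environments. We leave open the exact barrier for cooperating defenders on nonconvex shapes, and the complexity of computing the barrier among obstacles.

\end{document}
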